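# Generalizing Parity in Augmented Resolution: A Dichotomy for Orbit Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented resolution, the proof system of the ZAP satisfiability engine, resolves clauses that carry permutation groups. Dixon, Ginsberg, Luks and Parkes showed that it has polynomial refutations of pigeonhole problems, clique coloring problems and inconsistent parity clauses, and noted that their parity construction fails for other moduli. We determine how far the parity theorem extends among *orbit constraints*. These are constraints over a domain of size $d$, encoded with one atom per value, whose solutions form an orbit of a supplied subgroup of a power of a transitive group $P$.

If $P$ is regular, every unsatisfiable system with $n$ variables and total arity $L$ can be refuted with at most $d^2nL$ resolutions, and the refutation can be found in polynomial time. This covers linear equations to any modulus and coset constraints over any finite group, with no bound on arity or domain size. If $P$ is not regular, some systems of bounded arity need $2^{\Omega(n)}$ resolutions when each constraint carries only its supplied group. Satisfiability is then NP-complete, so larger groups cannot restore a polynomial bound unless NP = coNP. We also show that, with their global symmetry groups, the pigeonhole problem with $n$ holes and the clique coloring problem with $n$ colors and $m>n$ nodes have shortest refutations of length $\Theta(n^2)$ and $\Theta(mn)$.

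## 1. Introduction

Dixon, Ginsberg, Luks and Parkes (2004), in a paper we will call ZAP2, proposed storing a family of clauses as one representative together with a group that generates the rest. Their main evidence for the strength of this idea was that three problem classes become easy when resolution is lifted to such clauses. The following table compares their bounds on proof length with those proved here.

| problem class | ZAP2 | this paper |
|---|---|---|
| **pigeonhole**, $n$ holes | polynomial | $\Theta(n^2)$ |
| **clique coloring**, $n$ colors, $m>n$ nodes | $O(m^2n^2)$ | $\Theta(mn)$ |
| **parity** | polynomial | $O(nL)$ |
| **$P$-constraints**, $P$ regular | — | at most $d^2nL$ |
| **constraints with common translations** | — | at most $d^3nL$ |
| **$P$-constraints**, $P$ transitive but not regular | — | $2^{\Omega(n)}$ in the worst case |

In the last four rows there are $n$ variables over a domain of size $d$, and $L$ is the sum of the arities of the constraints. The new rows have the following meaning.

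1. A **$P$-constraint** of arity $r$ is supplied with a subgroup of $P^r$, and its solutions form one orbit of that subgroup. Parity clauses are examples with $P=\mathrm{Sym}(2)$.

2. A transitive group is **regular** if only the identity fixes a point. Our main result, Theorem 5.2, says that for transitive $P$, augmented resolution with the supplied groups is polynomially bounded on $P$-constraints exactly when $P$ is regular.

3. **Common translations** is a weaker hypothesis than regularity, defined in Section 4. It holds, for example, for relations closed under the product of one quasigroup, when they are supplied with suitable groups.

These results relate to earlier work as follows.

- The closest upper bound is due to Schweitzer and Seebach (2021). They showed that Krishnamurthy's (1985) local symmetry rule gives polynomial refutations of bounded-width linear systems over a fixed prime field. Our bound concerns augmented resolution and needs neither a field nor commutativity. The constraints may have exponentially many solutions, and the domain is part of the input.

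- Coset constraints are known to be tractable (Feder & Vardi, 1998), as are all fixed languages with a Mal'tsev operation (Bulatov & Dalmau, 2006). Gaysin (2025) gave polynomial extended Frege refutations for the latter. Our refutations introduce no extension variables. The nonabelian case goes beyond familiar linear methods: Lichter and Pago (2024) exhibit coset constraints that defeat several algorithms based on integer linear equations.

- Lower bounds for symmetry rules are typically obtained by altering a hard formula so as to remove its useful symmetries (Arai & Urquhart, 2000; Szeider, 2005; Gaevoy, 2026). Here every constraint must keep a group that is transitive on its solutions, so a different argument is needed.

- Quadratic pigeonhole proofs with the symmetry rule are known (Urquhart, 1999), and ZAP2 reports that its implementation produces clique coloring proofs of size $O((m+n)^2)$. We give an explicit $O(mn)$ proof and matching lower bounds for both problems.

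Section 2 reviews augmented resolution. Section 3 defines orbit constraints and their encoding. Section 4 takes up a question from ZAP2, namely whether it is accidental that parity clauses are both compactly representable and tractable. Section 5 states the bounds on proof length, and Section 6 gives the procedure that finds the short proofs. Proofs are collected in the appendix.

## 2. Augmented Resolution

Permutations act on the right, and permutations of literals commute with negation. An *augmented clause* is a pair $(c,G)$, where $c$ is a nontautological clause and $G$ is a group of such permutations. Its *instances* are the clauses $c^\gamma$ for $\gamma\in G$. The *closure* $c^G$ is the set of all literals occurring in instances.

**Definition 2.1** *Suppose that $c_1$ and $c_2$ clash on exactly one atom and have resolvent $c$. Then $(c,G)$ is a* resolvent *of $(c_1,G_1)$ and $(c_2,G_2)$ if, for $i=1,2$, every element of $G$ agrees on $c_i^G$ with some element of $G_i$.*

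This restates Definition 5.9 of ZAP2, which asks for subgroups $H_i\le G_i$ such that each element of $G$ agrees on $c_i^{H_i}$ with an element of $H_i$. Given such subgroups, $c_i^{H_i}$ is $G$-invariant and so contains $c_i^G$. Conversely, we can take $H_i$ to consist of the elements of $G_i$ that agree on $c_i^G$ with an element of $G$.

A *refutation* derives the empty clause by such steps, where a premise $(c,G)$ may first be rewritten as $(c^\gamma,G)$ for any $\gamma\in G$. There are no other rules. The *length* of a refutation is its number of resolutions. Every line can be written in polynomial space, so polynomial length implies polynomial size.

**Definition 2.2** *A group $H$ is* admissible *for $(c,G)$ if every element of $H$ agrees on $c^G$ with an element of $G$. A consistent set $\alpha$ of literals is* $H$-refuted *if it falsifies an instance of an axiom or derived clause for which $H$ is admissible.*

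If $\alpha$ is $H$-refuted, then so is every consistent superset of $\alpha^h$ for $h\in H$. It is also $H'$-refuted for every $H'\le H$. Neither observation costs a resolution. All of our short proofs combine them with the following lemma.

**Lemma 2.3** *Let $c$ be an instance of an axiom for which $H$ is admissible, and suppose that no literal of $c$ is in $\alpha$. Suppose also that $\alpha\cup\{l\}$ is $H$-refuted for each $l\in c$ that $\alpha$ leaves unvalued. Then $\alpha$ can be $H$-refuted using at most one further resolution for each such $l$.*

We will use two standard facts about a permutation group $G$ given by generators (Furst, Hopcroft, & Luks, 1980; Seress, 2003).

- **(G1)** One can decide in polynomial time whether some element of $G$ maps one given sequence of points to another, and find such an element.
- **(G2)** If $H\le G$ has index at most $k$ and a polynomial-time membership test, generators for $H$ can be found in time polynomial in $k$ and the input size.

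By (G1), refutations can be checked in polynomial time.

## 3. Constraint Structure as an Orbit

### 3.1 Examples

Any solution of a parity clause can be turned into any other by flipping an even number of variables. ZAP2 observes that the analogous sets of flips do not form a group for larger moduli.

The difficulty disappears when the variables range over all residues. The solutions of
$$x_1+\cdots+x_r\equiv b \pmod 3$$
form one orbit under the group of shifts $(\delta_1,\ldots,\delta_r)$ with sum zero. If each statement "$x_i=a$" is an atom, these shifts permute the atoms. In the same way, for any finite group $\Gamma$ and any $K\le\Gamma^r$, a coset $xK$ is an orbit of $K$ acting by right multiplication.

Being an orbit is not enough to make a constraint easy. The relation $x\ne y$ on three colors is an orbit of $\mathrm{Sym}(3)$, and it expresses graph coloring.

### 3.2 Formalizing the Examples

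Let $D$ be a domain of size $d$, and let $P\le\mathrm{Sym}(D)$.

**Definition 3.1** *A* $P$-constraint *consists of distinct variables $v_1,\ldots,v_r$, a group $K\le P^r$, and an orbit $R\subseteq D^r$ of $K$. It is presented by one member of $R$ and generators for $K$. An assignment satisfies it if the values of $v_1,\ldots,v_r$ form a member of $R$.*

Write $R_t$ and $K_t$ for the projections of $R$ and $K$ onto the first $t$ coordinates. A *dead end* of length $t$ is a tuple outside $R_t$ whose first $t-1$ entries form a member of $R_{t-1}$.

**Definition 3.2** *The* encoding *of a system of $P$-constraints has an atom $[v=a]$ for each variable $v$ and value $a$. Its axioms are:*

1. *for each variable $v$, the* domain axiom *$\big(\bigvee_a[v=a],\ \mathrm{Sym}(D)\big)$, with the group acting on the atoms of $v$;*
2. *for each constraint, each $t\le r$, and one representative $(a_1,\ldots,a_t)$ of each $K_t$-orbit of dead ends, the axiom*
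$$\big(\neg[v_1=a_1]\vee\cdots\vee\neg[v_t=a_t],\ K\big).$$

A refutation of a system will always mean a refutation of this encoding.

### 3.3 Size of the Representation

**Proposition 3.3** *A constraint of arity $r$ contributes at most $r(d-1)$ axioms, and they can be computed in polynomial time. A system is satisfiable if and only if its encoding is.*

For a parity clause there is just one orbit of dead ends. If we identify $[v=1]$ with $v$ and $[v=0]$ with $\neg v$ and drop the domain axioms, we recover the encoding of ZAP2.

## 4. Translations

The coloring example differs from the others in that a conjunction of its constraints need not define a single orbit. We can say exactly when this problem is absent.

**Definition 4.1** *A* translation family *consists of permutations $\tau_{ab}$ of $D$, one for each pair $a,b\in D$, such that $\tau_{ab}$ maps $a$ to $b$ and $\tau_{aa}$ is the identity. For tuples $x$ and $y$, put $\tau_{xy}=(\tau_{x_iy_i})_i$. A relation $R$ is* closed *under the family if $\tau_{xy}$ preserves $R$ for all $x,y\in R$. A system has* common translations *if there is one family such that, for every constraint, $\tau_{xy}\in K$ for all $x,y\in R$.*

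Equivalently, $(x,a,b)\mapsto x^{\tau_{ab}}$ is a Mal'tsev operation that is bijective in its first argument. Such operations, and their connection with transitive groups, go back to the biternary systems of Mal'tsev (1954).

If $P$ is regular, let $\tau_{ab}$ be its unique element taking $a$ to $b$. Every system of $P$-constraints then has common translations, since an element of $K$ taking $x$ to $y$ can only be $\tau_{xy}$.

For another example, let $D$ be a finite quasigroup, and let $\tau_{ab}$ send $x$ to $(x/(a\backslash a))\cdot(a\backslash b)$. A nonempty relation closed under coordinatewise products is closed under divisions, and hence under this family. It is therefore an orbit of the group generated by its translations.

The following is a version of Mal'tsev's characterization for constraint systems.

**Proposition 4.2** *Let $\Lambda$ be a finite set of nonempty relations on $D$ that includes equality. The following are equivalent:*

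1. *All relations in $\Lambda$ are closed under one translation family.*
2. *In every system of constraints with relations from $\Lambda$, any solution can be mapped to any other by permuting the values of each variable in a way that preserves every constraint.*

Together with Theorem 5.3 below, this gives an answer to the question of ZAP2. A compact description by one orbit does not imply tractability unless P = NP. If the property survives conjunction in the sense of condition 2, it implies both tractability and short proofs.

## 5. Proof Complexity

### 5.1 Pigeonhole and Clique Coloring Problems

We use the axiomatizations of ZAP2. The pigeonhole problem has $n+1$ pigeons and $n$ holes, with clauses $\bigvee_j p_{ij}$ and $\neg p_{ij}\vee\neg p_{kj}$ for $i\ne k$.

The clique coloring problem has $n+1$ clique elements, $m$ nodes and $n$ colors. The atom $q_{ki}$ places clique element $k$ at node $i$, the atom $c_{il}$ gives node $i$ color $l$, and $e_{ij}=e_{ji}$ denotes an edge. For $k\ne k'$ and $i\ne j$, the clauses are
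$$\bigvee_i q_{ki},\qquad \bigvee_l c_{il},\qquad \neg q_{ki}\vee\neg q_{k'i},\qquad e_{ij}\vee\neg q_{ki}\vee\neg q_{k'j},\qquad \neg e_{ij}\vee\neg c_{il}\vee\neg c_{jl}.$$
In both problems, every axiom carries the global group that permutes each kind of object independently.

**Proposition 5.1** *Let $m>n\ge2$. The shortest refutation of the pigeonhole problem has length between $n^2/12$ and $n(n+1)$. The shortest refutation of the clique coloring problem has length between $mn/12$ and $(n+1)(m+n)+1$.*

### 5.2 Orbit Constraints

**Theorem 5.2** *Let $P$ be a transitive permutation group on a set of size $d$.*

1. *If $P$ is regular, every unsatisfiable system of $P$-constraints with $n$ variables and total arity $L$ has a refutation of length at most $d^2nL$. The refutation can be found in deterministic polynomial time, even when $P$ is part of the input.*
2. *If $P$ is not regular, then for infinitely many $n$ there is an unsatisfiable system of $O(n)$ $P$-constraints of bounded arity on $n$ variables, all of whose refutations have length $2^{\Omega(n)}$. The constants depend only on $P$.*

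The upper bound extends beyond regular groups at the cost of a factor of $d$.

**Theorem 5.3** *Every unsatisfiable system with common translations has a refutation of length at most $d^3nL$. For fixed $d$, one can find in polynomial time either a solution or such a refutation.*

The parity proof in ZAP2 imitates Gaussian elimination, which is not available here. We instead impose the constraints one coordinate at a time. Each new coordinate eliminates a set of assignments that may be exponentially large, but translations show that this set consists of at most $d^2$ orbits.

The simplest case of the lower bound is $P=\mathrm{Sym}(3)$. Start with parity constraints at the vertices of an expander, using two of the three values. Give each edge two variables, and join them by an equality constraint whose group consists of the simultaneous rotations of the three values. One side can flip a value and the other can rotate it, and the two actions have only the identity in common. The effect is that a derived clause cannot make useful links between symmetries of different vertices.

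In a general nonregular group, the two actions may share nontrivial parts. The appendix shows how to confine these to sets of values that can be treated as interchangeable.

Part 2 concerns the groups supplied with the constraints, which are the groups that augmented resolution receives. A constraint may have further symmetries. The next result shows that supplying them cannot give a general polynomial bound unless NP = coNP.

**Proposition 5.4** *If $P$ is transitive and not regular, satisfiability of systems of $P$-constraints of arity at most six is NP-complete.*

## 6. Procedural Description

Fix a system of $P$-constraints on an ordered set $V$ of $n$ variables. A *stage* is a pair $(C,t)$, where $C$ is a constraint and $1\le t\le r$ for its arity $r$. Number the stages $1,\ldots,L$, taking the constraints in turn and increasing $t$ within each. For $0\le j\le L$, define:

- $S_j$ to be the set of $x\in D^V$ whose restriction to the first $t$ variables of $C$ lies in $R_t$, for each of the first $j$ stages $(C,t)$;
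- $H_j$ to be the subgroup of $P^V$ defined in the same way, with $K_t$ in place of $R_t$.

Then $H_0\ge H_1\ge\cdots\ge H_L$, and $H_j$ preserves each of $S_0,\ldots,S_j$. This is a tower of groups in the sense of Furst et al. (1980). Let $w_j$ be the number of orbits of $H_j$ on $S_{j-1}\setminus S_j$.

**Procedure 6.1** *Let $\alpha$ assign values to an initial segment of $V$. To compute* SEARCH$(\alpha)$*:*

```
1  if α = β^h for some stored pair (β, j) and some h ∈ H_j
2     then return j
3  if α assigns every variable
4     then if α ∈ S_L then halt and output α
5          j ← the least index with α ∉ S_j
6     else j ← the maximum of SEARCH(αa) over a ∈ D
7          H_j-refute α by Lemma 2.3, using the next domain axiom
8  store (α, j)
9  return j
```

Line 1 is a dominance test of the kind used in symmetry breaking (Fahle, Schamberger, & Sellmann, 2001). The bound depends on line 5, which always blames the earliest violated stage and so preserves the largest available group. The procedure does no unit propagation and is not the search procedure of ZAP2.

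**Proposition 6.2** *Called on the empty assignment, Procedure 6.1 produces either a solution or a refutation of length at most $dn\sum_j w_j$. Its running time is polynomial in the input size, $|P|$ and $\sum_j w_j$.*

## 7. Conclusion

The parity theorem of ZAP2 is the two-element case of a theorem about regular groups. With one atom per value, it holds for every modulus and for cosets over every finite group, and a single backtracking procedure finds the proofs. For every other transitive group, some orbit constraints with their supplied groups require exponential length. We have also determined the optimal length, up to constant factors, for the other two problem classes of ZAP2.

Two questions remain open:

1. Does the exponential bound hold unconditionally when every constraint carries all of its symmetries?
2. Does ZAP's own search procedure, with unit propagation, attain a polynomial bound for every regular group?

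## Appendix A. Proofs

### Lemma 2.3 (branching on an axiom)

For each unvalued $l\in c$, let $c_l$ be the instance falsified by $\alpha\cup\{l\}$. If some $c_l$ omits $\neg l$, then $\alpha$ is already $H$-refuted. Otherwise resolve $c$ with the clauses $c_l$ in turn, attaching the group $H$ to each resolvent.

The current clause never contains a literal of $\alpha$, and every literal of $c_l$ other than $\neg l$ is false under $\alpha$. Each step therefore has exactly one clash. Since $H$ is admissible for both premises, Definition 2.1 is satisfied. The final clause is falsified by $\alpha$. □

### Proposition 3.3 (the encoding)

Fix $x\in R$. Since $K$ is transitive on $R_{t-1}$, every orbit of dead ends of length $t$ contains a tuple $(x_1,\ldots,x_{t-1},a)$ with $a\ne x_t$. By (G1), we can decide which of these tuples are dead ends and which lie in a common orbit.

A tuple is outside $R$ exactly when one of its prefixes is a dead end. A solution of the system therefore satisfies the encoding. Conversely, choosing one true value for each variable in a model of the encoding gives a solution. □

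### Proposition 4.2 (translations and transitivity)

If condition 1 holds and $x,y$ are solutions, then $\tau_{xy}$ maps $x$ to $y$ and preserves every constraint.

Suppose that condition 2 holds. Introduce a variable $z_{ab}$ for each $(a,b)\in D^2$. For each $R\in\Lambda$ and $x,y\in R$, impose $R$ on fresh variables, and constrain the $i$th of them to equal $z_{x_iy_i}$. This system has one solution with $z_{ab}=a$ for all $a,b$, and another with $z_{ab}=b$.

Choose value permutations that preserve the constraints and take the first solution to the second. Let $h_{ab}$ be the permutation at $z_{ab}$. Variables joined by equality receive the same permutation, so $(h_{x_iy_i})_i$ preserves $R$ whenever $x,y\in R$. Then $\tau_{ab}=h_{aa}^{-1}h_{ab}$ is the required family. □

### Proposition 5.1 (pigeonhole and clique coloring)

**Upper bounds.** We apply Lemma 2.3 with the global group throughout.

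For the pigeonhole problem, we refute $\alpha_k=\{p_{11},\ldots,p_{kk}\}$ for $k=n,\ldots,0$ by branching on the clause of pigeon $k+1$. A hole $j\le k$ falsifies an axiom instance. A hole $j>k$ gives an image of $\alpha_{k+1}$. This takes at most $n(n+1)$ resolutions.

For clique coloring, one resolution on $e_{12}$ refutes $\delta=\{q_{11},q_{22},c_{11},c_{21}\}$. Put
$$\alpha_k=\{q_{ii},c_{ii}: i\le k\},\qquad \beta_k=\alpha_k\cup\{q_{k+1,k+1}\}.$$
For $k=n,\ldots,0$, proceed as follows.

- Refute $\beta_k$ by branching on the color of node $k+1$. A color $l\le k$ gives a superset of an image of $\delta$, and a color $l>k$ gives an image of $\alpha_{k+1}$.
- Refute $\alpha_k$ by branching on the position of clique element $k+1$. A node $i\le k$ falsifies an axiom instance, and a node $i>k$ gives an image of $\beta_k$.

The total is at most $(n+1)(m+n)+1$.

**Lower bounds.** Every instance of an augmented resolvent is the ordinary resolvent of instances of its premises. Starting at the empty clause, we can therefore query the pivot and move to a premise instance falsified by the answers so far. A refutation of length $s$ thus finds a falsified axiom instance using at most $s$ queries.

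We describe an adversary for clique coloring. Fix a coloring in which each color occurs at least $\lfloor m/n\rfloor$ times, and join two nodes exactly when their colors differ. Answer queries about edges and colors accordingly. Let $m'=n\lfloor m/n\rfloor$ and $\theta=\lfloor m'/2\rfloor$, so that $\theta\ge m/6$.

For each clique element, answer the first $\theta$ distinct queries about its position negatively. Immediately after the last of these, place it at a node of an unused color that has not been queried for this element. Answer later queries accordingly.

A placement is possible whenever fewer than $n/2$ elements have been placed, because the unused colors then cover more than $m'/2$ nodes. During this time the answers falsify no axiom instance. Hence $s\ge\lceil n/2\rceil\theta\ge mn/12$.

For the pigeonhole problem, use the same adversary with $m=n$, treating each hole as a node with its own color. □

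### Proposition 6.2 (the search procedure)

The *rank* of $\alpha$ is the least $j$ such that $\alpha$ has no extension in $S_j$, or $\infty$ if there is no such $j$. The rank of an incomplete assignment is the maximum of the ranks of its immediate extensions. If $\beta$ has rank $j$ and $h\in H_j$, then $\beta^h$ has rank $j$, because $h$ preserves both $S_{j-1}$ and $S_j$.

Identify $\alpha$ with the set of atoms $[v=\alpha_v]$. We claim that whenever a call returns $j$, its argument has rank $j$ and is $H_j$-refuted. We argue by induction on the order of returns. The statement about ranks follows from the previous paragraph.

For the other statement, note that $H_j$ is admissible for the domain axioms and for the axioms of the first $j$ stages. There are three cases:

- On line 2, $\alpha$ is an $H_j$-image of an $H_j$-refuted assignment.
- On line 5, $\alpha\in S_{j-1}\setminus S_j$, so $\alpha$ contains a dead end of stage $j$.
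- On line 7, each extension $\alpha a$ is $H_{j'}$-refuted for some $j'\le j$. It is therefore $H_j$-refuted, and Lemma 2.3 applies.

This proves the claim. In particular, the initial call either outputs a solution or derives the empty clause.

Because of line 1, stored assignments of a given length and rank $j$ lie in different $H_j$-orbits. Each is a prefix of a member of $S_{j-1}\setminus S_j$, so there are at most $w_j$ of them. Each incomplete one costs at most $d$ resolutions, giving the bound $dn\sum_jw_j$. The number of calls is likewise at most $1+dn(1+\sum_jw_j)$.

If stage $j$ is $(C,t)$, then $H_j$ is the preimage of $K_t$ under the restriction map $H_{j-1}\to K_{t-1}\times P$. Since $K_t$ projects onto $K_{t-1}$,
$$[H_{j-1}:H_j]\le |P|. \tag{1}$$
Facts (G1) and (G2) therefore compute all of the groups $H_j$ within the stated time, and (G1) implements line 1. □

### Theorem 5.3 and Theorem 5.2, part 1 (the upper bounds)

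Suppose that the system has common translations, and that they lie in $P$. For Theorem 5.3 we ensure this by taking $P=\mathrm{Sym}(D)$.

For any constraint, members $x,y$ of $R_t$ extend to members of $R$, so $\tau_{xy}\in K_t$. Consequently
$$x,y\in S_{j-1}\quad\Longrightarrow\quad \tau_{xy}\in H_{j-1}. \tag{2}$$

Let stage $j$ be $(C,t)$, with variables $v_1,\ldots,v_t$. For each $x\in S_{j-1}$, choose a value $b(x)$ such that
$$\hat x=(x_{v_1},\ldots,x_{v_{t-1}},b(x))\in R_t,$$
and label $x$ with the pair $(x_{v_t},b(x))$.

Suppose that $x$ and $y$ have the same label. The restriction of $\tau_{xy}$ to $v_1,\ldots,v_t$ then equals $\tau_{\hat x\hat y}$: the first $t-1$ entries coincide, and both last entries are the identity. This restriction lies in $K_t$. By (2), $\tau_{xy}\in H_j$, so $x$ and $y$ are in the same $H_j$-orbit. Thus $w_j\le d^2$, and Proposition 6.2 gives Theorem 5.3.

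If $P$ is regular, then $|P|=d$. By (2), $H_{j-1}$ is transitive on $S_{j-1}$. By (1), its subgroup $H_j$ has at most $d$ orbits there. Thus $w_j\le d$, and Proposition 6.2 gives part 1 of Theorem 5.2.

The argument also applies to the Boolean parity encoding of ZAP2. There, line 7 uses at most one resolution, between the clauses obtained for the two values of the next variable. □

### Theorem 5.2, part 2 (the lower bound)

Let $P$ be transitive and not regular. We first find two elements of $P$ whose actions are incompatible, and use them to build a hard system. We then convert any augmented refutation of that system into an ordinary resolution refutation of a flow problem.

**Step 1: Two incompatible elements.** A *conflict* is a triple $(a,g,g')\in D\times P\times P$ such that:

- $a^g=a^{g'}$;
- the cycle of $g$ through $a$ has prime-power length;
- $g$ and $g'$ differ at some point of that cycle.

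Conflicts exist. Choose $h\ne1$ in $P$ with a fixed point. The group $P$ is transitive and is generated by its elements of prime-power order. Some such element $g$ therefore takes a point $a$ fixed by $h$ to a point $b$ moved by $h$. Then $g'=hg$ agrees with $g$ at $a$ and differs from it at $b$.

Fix a conflict for which the cycle $O$ of $g$ through $a$ is as short as possible. Then $|O|>1$ is a power of a prime $p$. Let $O'$ be the cycle of $g'$ through $a$. Let $A_s$, for $s\in\mathbb Z_p$, be the orbits of $\langle g^p\rangle$ on $O$, numbered so that $A_s^g=A_{s+1}$. Put
$$X_s=A_s\cap O',$$
and shift the numbering so that $X_0$ is largest. At least two of these sets are nonempty, since $a$ and $a^g$ lie in different ones.

Call a subset of $D$ *shared* if it is a cycle of a power of $g$, and that power agrees on it with a power of $g'$.

**Lemma A.1** *(i) A shared set that meets $X_s$ is contained in $X_s$. (ii) Some subgroup of $\langle g'\rangle\times\langle g'\rangle$ has an orbit $M\subseteq O'\times O'$ that contains every $X_s\times X_s$, and such that $x\in X_0$ if and only if $y\in X_0$ for all $(x,y)\in M$.*

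**Proof.** (i) Such a set $\Omega$ lies in both $O$ and $O'$. If $\Omega=O$, then $g$ itself agrees on $O$ with a power $g'^k$. This power agrees with $g'$ at $a$, hence on all of $O'\supseteq O$, contradicting the definition of a conflict. So $\Omega$ is a cycle of $g^i$ with $p\mid i$, and it lies in $A_s$.

(ii) We first show that every nonempty $X_s$ is shared. This is clear for a singleton. Otherwise fix $x\in X_s$. The cycles through $x$ of powers of $g$ form a chain under inclusion. Choose $y=x^{g^i}\in X_s$ for which the cycle $\Omega$ of $g^i$ through $x$ is largest. Then $X_s\subseteq\Omega\subseteq A_s$.

We also have $y=x^{g'^j}$ for some $j$. Since $|\Omega|<|O|$, the triple $(x,g^i,g'^j)$ is not a conflict. Thus $\Omega$ is shared, and (i) gives $\Omega=X_s$.

Each nonempty $X_s$ is therefore an orbit of a subgroup of $\langle g'\rangle$, and its size is a power of $p$ dividing $|X_0|$. Let $k=|O'|/|X_0|$, and call the orbits of $\langle g'^k\rangle$ on $O'$ *blocks*. Then $X_0$ is a block and each $X_s$ lies within a block. Let $M$ consist of the pairs that lie in a common block. It is an orbit of $\{(g'^i,g'^j): i\equiv j \bmod k\}$. □

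Let $\Phi$ be the set of affine bijections $\varphi$ of $\mathbb Z_p$ for which $X_{\varphi(0)}$ and $X_{\varphi(1)}$ are nonempty. Put
$$T=\{x\in\mathbb Z_p: X_{\varphi(x)}\ne\emptyset\text{ for all }\varphi\in\Phi\}\supseteq\{0,1\}.$$

**Lemma A.2** *For each $x\in T$ there is a $\varphi\in\Phi$ with $\varphi(x)=0$.*

**Proof.** Choose $y\in T\setminus\{x\}$, and let $\psi$ be the affine bijection with $\psi(0)=x$ and $\psi(1)=y$. The map $\varphi\mapsto\varphi(\psi(\cdot))$ takes $\Phi$ injectively into itself, and is therefore onto. Since $X_0$ and another $X_s$ are nonempty, some member of $\Phi$ sends $0$ to $0$. Its preimage sends $x$ to $0$. □

**Step 2: The system.** Take a family of connected 3-regular expander graphs. Thus, in the graph with $N$ vertices, every set of between $N/3$ and $2N/3$ vertices has $\Omega(N)$ boundary edges.

Orient the edges, and replace each by $p-1$ parallel *strands*. Choose $b_u\in\mathbb Z_p$ for each vertex $u$ so that $\sum_ub_u\ne0$. The equations
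$$\sum_{f\text{ leaves }u}x_f-\sum_{f\text{ enters }u}x_f=b_u \tag{3}$$
then have no common solution.

Introduce a variable $v(f,\varphi,u)$ for each strand $f$, each $\varphi\in\Phi$ and each endpoint $u$ of $f$. There are two kinds of constraints.

- The *vertex constraint* at $u$ says that, for some solution $(x_f)$ of equation (3) at $u$, we have $v(f,\varphi,u)\in A_{\varphi(x_f)}$ for all incident $f$ and all $\varphi$. Its group consists of the tuples $(g^{z_{f,\varphi}})$ for which $z_{f,\varphi}\equiv\varphi(\delta_f)-\varphi(0)\pmod p$, for some solution $(\delta_f)$ of the homogeneous equation at $u$.
- The *strand constraint* at $f$, with endpoints $u$ and $u'$, says that $(v(f,\varphi,u),v(f,\varphi,u'))\in M$ for all $\varphi$. Its group is a product of copies of the group in Lemma A.1.

Both relations are orbits of their groups. For a vertex constraint, $\delta$ moves any solution of (3) to any other, and $g^p$ is transitive on each $A_s$. The system has $\Theta(N)$ variables and constraints, and bounded arity. Each variable belongs to exactly one constraint of each kind.

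The system is unsatisfiable. In a solution every variable would lie in $O\cap O'$, so the numbers $x_f$ and $x'_f$ chosen at the two ends of $f$ would lie in $T$. Take $\varphi$ with $\varphi(x_f)=0$. Lemma A.1(ii) gives $\varphi(x'_f)=0$, and so $x_f=x'_f$. We would then have a common solution of (3).

A *state* of a strand is a bit. A *state* of a vertex is an assignment of bits to its strands that satisfies (3). A state of a constraint gives truth values to the atoms of its variables: if $f$ has bit $\beta$, then $[v(f,\varphi,u)=y]$ is true exactly when $y\in X_{\varphi(\beta)}$.

Under a state, every variable of the constraint has a true value, and every tuple of true values satisfies the constraint.

**Step 3: The structure of derived clauses.** Let $(c,G)$ be a line of a derivation. Let $\Omega$ be a $G$-orbit consisting of literals of one sign on one variable, which we also regard as a set of values. We say that:

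- $\Omega$ has *vertex type* if every element of $G$ acts on it as a power of $g$;
- $\Omega$ has *strand type* if every element of $G$ acts on it as a power of $g'$;
- $\Omega$ is *full* if it is positive and contained in $c$.

If $\Omega$ has both types, then $G$ induces a transitive cyclic group on it, whose generator acts as a power of $g$ and as a power of $g'$. So $\Omega$ is shared.

In a resolution producing $(c,G)$ from premises $(c_i,G_i)$, Definition 2.1 gives the following for each $l\in c_i$:
$$l^G\subseteq l^{G_i},\quad\text{and } l^G \text{ has every type that } l^{G_i}\text{ has.} \tag{4}$$

**Lemma A.3** *In every line $(c,G)$, each orbit in $c^G$ consists of literals of one sign on one variable, and it has a type or is full. In every resolution producing $(c,G)$, the $G$-orbit of the pivot has a type.*

**Proof.** The orbits of constraint axioms have types, and those of domain axioms are full. Rewriting a line with another instance changes none of these properties.

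Consider a resolution whose premises satisfy the claim. The orbit of the negative pivot literal in its premise is not full, so it has a type. By (4), so does the $G$-orbit of the pivot.

Now let $l\in c$ come from $c_i$. If $l^{G_i}$ has a type, so does $l^G$. Otherwise $l^{G_i}$ is full, and $l^G$ is a set of positive literals contained in $c_i$. Either it is contained in $c$ and is full, or it contains the pivot and has a type. □

A constraint $w$ *owns* a literal $l\in c$ if $l$ concerns a variable of $w$, and $l^G$ either is full or has the type corresponding to $w$.

Let $Z_w(c,G)$ be the set of states $\sigma$ of $w$ for which there is a *witness* $\gamma\in G$ such that $l^\gamma$ is false under $\sigma$ for every $l$ owned by $w$. Different constraints may use different witnesses. This bookkeeping resembles the labeling of literals in interpolation (D'Silva, Kroening, Purandare, & Weissenbacher, 2010).

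The sets $Z_w$ do not depend on the choice of instance. For the empty clause, each contains all states. For an axiom, some $Z_w$ is empty. Indeed, $w$ owns every literal in its own axioms and in the domain axioms of its variables, and no state of $w$ falsifies an instance of these.

**Lemma A.4** *Suppose that $(c,G)$ is obtained by resolving on an atom of a variable that belongs to vertex $u$ and strand $f$. Suppose that $\sigma_u\in Z_u(c,G)$ and $\sigma_f\in Z_f(c,G)$ give $f$ the same bit. Then for one of the premises $(c_i,G_i)$,*
$$\sigma_u\in Z_u(c_i,G_i),\qquad \sigma_f\in Z_f(c_i,G_i),$$
*and $Z_w(c,G)\subseteq Z_w(c_i,G_i)$ for every other constraint $w$.*

**Proof.** Let the pivot atom $\ell$ occur positively in $c_1$, and put $\Omega=\ell^G$. The states $\sigma_u$ and $\sigma_f$ agree on the atoms of the pivot variable, whose true values form some set $X_s$.

Fix witnesses $\gamma_u$ and $\gamma_f$. By Lemma A.3, $\Omega$ has the type of some $w_0\in\{u,f\}$. Take $i=1$ if $\ell^{\gamma_{w_0}}$ is false, and $i=2$ otherwise.

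Let $w$ be any constraint, and let $\sigma\in Z_w(c,G)$ have witness $\gamma$. For $w\in\{u,f\}$, use the state and witness already fixed. Since $\gamma$ agrees on $c_i$ with an element of $G_i$, it suffices to show that $l^\gamma$ is false for each $l\in c_i$ that $w$ owns in the premise.

*Case 1: $l^{G_i}$ has the type of $w$.* By (4), so does $l^G$. If $l\in c$, then $w$ owns it in the resolvent, and we are done. Otherwise $l$ is the pivot literal of $c_i$, and $w\in\{u,f\}$.

If $w=w_0$, then $l^\gamma$ is false by the choice of $i$. If not, $\Omega$ has both types and is shared. By Lemma A.1(i), it is contained in $X_s$ or disjoint from it. So $\ell^\gamma$ and $\ell^{\gamma_{w_0}}$ have the same truth value, and again $l^\gamma$ is false.

*Case 2: $l^{G_i}$ is full.* Then $l^G\subseteq c_i$. If $l^G\subseteq c$, then $w$ owns $l$ in the resolvent, and we are done. Otherwise $l^G$ contains $\ell$, so $i=1$, $l^G=\Omega$ and $w\in\{u,f\}$.

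Every literal of $\Omega\setminus\{\ell\}$ lies in $c$ and is owned there by $w_0$. Hence $\gamma_{w_0}$ sends these literals to false ones. Because $i=1$, it does the same to $\ell$. Since $\gamma_{w_0}$ permutes $\Omega$, all of $\Omega$ is false, including $l^\gamma$. □

**Step 4: Removing the groups.** Let $F$ be the ordinary CNF formula with an atom $y_{w,\sigma}$ for each constraint $w$ and state $\sigma$. Its clauses say that each constraint has at least one state, that each has at most one, and that incident vertices and strands do not have disagreeing states. It has $O(N)$ atoms and bounded width, and it is unsatisfiable by (3).

Associate with each line $(c,G)$ the clause
$$C=\bigvee_w\ \bigvee_{\sigma\notin Z_w(c,G)}y_{w,\sigma}.$$
An axiom yields a weakening of a clause of $F$. The empty clause yields the empty clause.

Consider a resolution as in Lemma A.4. For each $(\sigma_u,\sigma_f)\in Z_u(c,G)\times Z_f(c,G)$, we derive
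$$C\vee\neg y_{u,\sigma_u}\vee\neg y_{f,\sigma_f}. \tag{5}$$
If the two states disagree, (5) is a weakening of a clause of $F$.

Otherwise, take the clause associated with the premise given by Lemma A.4. Its literals for constraints other than $u$ and $f$ occur in $C$. Its literals for $u$ and $f$ name states other than $\sigma_u$ and $\sigma_f$, so the at-most-one clauses replace them by $\neg y_{u,\sigma_u}$ and $\neg y_{f,\sigma_f}$. This gives (5) in $O(1)$ steps.

Resolving the clauses (5) against the at-least-one clauses for $u$ and $f$ now gives $C$. Weakening can be eliminated from ordinary resolution without increasing length. An augmented refutation of length $s$ therefore yields a resolution refutation of $F$ of length $O(s)$.

**Step 5: Hardness of $F$.** We use the method and the size–width theorem of Ben-Sasson and Wigderson (2001). The theorem states that if a formula of width $k$ on $\nu$ atoms requires refutation width $W\ge k$, then it requires length $\exp(\Omega((W-k)^2/\nu))$.

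Call all clauses of $F$ other than the at-least-one clauses of vertices the *background*. For a clause $C$, let $\mu(C)$ be the least size of a vertex set whose at-least-one clauses, together with the background, imply $C$.

Then $\mu\le1$ on clauses of $F$, and $\mu$ is subadditive under resolution. The empty clause has $\mu=N$. This is because, in a connected graph, any proper subset of the equations (3) is solvable, and $p-1$ bits can sum to any residue. Every refutation therefore contains a clause $C$ with $N/3\le\mu(C)\le2N/3$. Let $U$ be a set attaining $\mu(C)$.

Let $e$ be an edge joining $u\in U$ to $u'\notin U$. We claim that $C$ mentions $u$, $u'$ or a strand of $e$.

Suppose not. By minimality, some assignment falsifies $C$ while satisfying the background and the at-least-one clauses for $U\setminus\{u\}$. Change the bits on $e$ so that (3) holds at $u$. Give $u$ the resulting state, and give $u'$ no state. The new assignment satisfies the background and the clauses for $U$ but still falsifies $C$, a contradiction.

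There are $\Omega(N)$ such edges, and each atom accounts for at most three. So $C$ has width $\Omega(N)$, and it follows that $s=2^{\Omega(N)}$. □

### Proposition 5.4 (NP-completeness)

Membership in NP follows from (G1). For hardness, we express linear equations together with a set that is not a coset, a source of hardness identified by Feder and Vardi (1998).

We use the following criterion (Bulatov, Jeavons, & Krokhin, 2005; Barto & Kozik, 2012). Let a finite set of relations on a finite set $A$ include all singletons, and let $q>|A|$ be prime. Its satisfaction problem is NP-complete unless some operation $\pi:A^q\to A$ preserves all of the relations and is invariant under cyclic shifts of its arguments.

Take a conflict $(a,g,g')$ as in Step 1, and let $k$ be the least period of the map $z\mapsto(a^{g^z},a^{g'^z})$. This map is injective on $\mathbb Z_k$. We can therefore represent a variable over $\mathbb Z_k$ by two variables over $D$, constrained to the corresponding orbit.

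The constraints $x+y=z$ and $x=\text{constant}$ are cosets, so they become $P$-constraints of arity at most six. Equality on $D$ is a $P$-constraint because $P$ is transitive. Imposing it within a pair expresses membership in
$$E=\{z\in\mathbb Z_k: a^{g^z}=a^{g'^z}\}.$$
By the definition of a conflict, $E$ contains $0$ and $1$ but is not all of $\mathbb Z_k$.

Suppose that a cyclic operation $\pi$ of prime arity $q>k$ preserves these relations on $\mathbb Z_k$. It is additive and cyclic, so $\pi(x)=\lambda\sum_ix_i$ for some $\lambda$. It preserves $\{1\}$, so $q\lambda=1$.

Applying $\pi$ to tuples of zeros and ones shows that $E$ contains $0,\lambda,\ldots,q\lambda$. Since $\lambda$ is a unit and $q>k$, these exhaust $\mathbb Z_k$, a contradiction. □

## References

Arai, N. H., & Urquhart, A. (2000). Local symmetries in propositional logic. In *Proceedings of TABLEAUX*.

Barto, L., & Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science*, 8(1).

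Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48(2).

Bulatov, A., & Dalmau, V. (2006). A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 36(1).

Bulatov, A., Jeavons, P., & Krokhin, A. (2005). Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing*, 34(3).

Dixon, H. E., Ginsberg, M. L., Luks, E. M., & Parkes, A. J. (2004). Generalizing Boolean satisfiability II: Theory. *Journal of Artificial Intelligence Research*, 22. arXiv:1109.2134.

D'Silva, V., Kroening, D., Purandare, M., & Weissenbacher, G. (2010). Interpolant strength. In *Proceedings of VMCAI*.

Fahle, T., Schamberger, S., & Sellmann, M. (2001). Symmetry breaking. In *Proceedings of CP*.

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28(1).

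Furst, M., Hopcroft, J., & Luks, E. (1980). Polynomial-time algorithms for permutation groups. In *Proceedings of FOCS*.

Gaevoy, N. (2026). The power of small symmetries. In *Proceedings of MFCS*. arXiv:2606.25895.

Gaysin, A. (2025). Proof complexity of Mal'tsev CSP. arXiv:2508.00396.

Krishnamurthy, B. (1985). Short proofs for tricky formulas. *Acta Informatica*, 22.

Lichter, M., & Pago, B. (2024). Limitations of affine integer relaxations for solving constraint satisfaction problems. arXiv:2407.09097.

Mal'tsev, A. I. (1954). On the general theory of algebraic systems. *Matematicheskii Sbornik*, 35.

Schweitzer, P., & Seebach, C. (2021). Resolution with symmetry rule applied to linear equations. In *Proceedings of STACS*. arXiv:2101.05142.

Seress, Á. (2003). *Permutation Group Algorithms*. Cambridge University Press.

Szeider, S. (2005). The complexity of resolution with generalized symmetry rules. *Theory of Computing Systems*, 38.

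Urquhart, A. (1999). The symmetry rule in propositional logic. *Discrete Applied Mathematics*, 96–97.
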